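# Steering conductive-radiative heat transfer exactly to stationary states with one heater per solid body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-dependent heat equation in a solid with gas-filled cavities whose walls exchange diffuse-gray radiation. The coefficients are piecewise Lipschitz, the outer boundary is $C^1$, and each cavity is $C^1$ or convex. Suppose that every connected solid body contains an open set, however small, on which the heat source may be varied. We prove that the system is then locally exactly controllable to bounded trajectories in any time. If a stationary source stays away from its box constraints on these open sets, its temperature field can be reached exactly, in finite time and within the constraints, from every bounded initial temperature. Both results rest on an observability inequality that admits an arbitrary bounded nonlocal operator on the interface. The hypothesis on the heaters cannot be dropped. In an example with an unheated ball inside the cavity, certain arbitrarily small perturbations cannot be removed in any finite time by an admissible source, although they can when the radiation in the cavity is switched off.

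**Mathematics Subject Classification.** 93B05, 93B07, 35K60, 80M50.

*Keywords and phrases.* Controllability, nonlocal interface conditions, conductive-radiative heat transfer, control constraints, Carleman estimates.

## 1. Introduction

The quality of a crystal grown by sublimation depends on the temperature field in the cavity of the crucible. At the temperatures involved, much of the heat crosses this cavity as radiation. Meyer, Philip and Tröltzsch [19] and Meyer [18] derived first- and second-order conditions for a stationary heat source that optimizes the temperature gradient in the gas under box constraints. Druet *et al.* [8] included induction heating and state constraints. These works describe the temperature field at which the furnace should operate. Here we ask whether the furnace can be brought exactly to that field with the sources that are available.

Let $\Omega$ consist of an opaque solid $\Omega_{\rm s}$ and a transparent gas $\Omega_{\rm g}$, separated by the interface $\Gamma_{\rm r}$. Put $\Gamma_0=\partial\Omega$. The time-dependent version of the model in [18] is

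$$
\begin{cases}
c\,\partial_t y-\operatorname{div}(\kappa\nabla y)=u&\text{in }\Omega_{\rm s},\\
c\,\partial_t y-\operatorname{div}(\kappa\nabla y)=0&\text{in }\Omega_{\rm g},\\
(\kappa\nabla y)_{\rm g}\cdot n-(\kappa\nabla y)_{\rm s}\cdot n=G(\sigma|y|^3y)&\text{on }\Gamma_{\rm r},\\
\kappa\nabla y\cdot n+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4&\text{on }\Gamma_0,\\
y(0)=y_{\rm in}&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

The temperature $y$ has no jump on $\Gamma_{\rm r}$, and $n$ is the outer normal of $\Omega_{\rm s}$. The data are the heat capacity $c$, the conductivity $\kappa$, the emissivity $\varepsilon$, the radiation constant $\sigma$ and the external temperature $y_0$. The nonlocal radiation operator $G$ is defined in Section 3. A source is *admissible* if $u_a\le u\le u_b$. Since $u_a\ge0$, cooling is excluded.

Under the regularity assumptions of Section 2, we obtain the following answer.

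* If the source can be varied on an open subset of every component of $\Omega_{\rm s}$, then (1.1) is locally exactly controllable to bounded trajectories in any time (Theorem 5.2).
* If a stationary admissible source stays away from the bounds on such a set, its state can be reached exactly from every bounded initial state by an admissible source (Theorem 5.3). For a connected crucible and continuous bounds, this covers every solution of the optimality system in [18] except $\bar u\equiv u_a$ and $\bar u\equiv u_b$. For these two sources the conclusion is false (Corollary 5.4).
* If the cavity contains an unheated body, radiation can make the target unreachable at all times, even from arbitrarily close initial states (Theorem 5.5).

To our knowledge, no exact controllability result was available for (1.1). Local Robin and nonlinear boundary conditions were studied by Fursikov and Imanuvilov [13], Doubova, Fernández-Cara and González-Burgos [5], and Fernández-Cara *et al.* [9, 10]. Conductivities that jump across a smooth interface were treated by Doubova, Osses and Puel [6] under a sign condition on the jump, and by Le Rousseau and Robbiano [16] without it. Anisotropic jumps are considered in [12, 15]. All these results concern local transmission conditions on surfaces of class at least $C^{1,1}$. For a nonlocal term in the interior, Fernández-Cara, Lü and Zuazua [11] assume an analytic kernel, and null controllability can fail for general kernels; see Olive [20] and the survey [4]. The kernel of $G$ is discontinuous along shadow boundaries and involves a merely measurable emissivity.

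Our main tool, Theorem 5.1, is an observability inequality in which the interface operator only has to be bounded on $L^2$. The interface may be $C^1$ or the boundary of a convex cavity, and the anisotropic jump of $\kappa$ is arbitrary. The proof uses no Carleman estimate at the interface. We use interior estimates whose weights behave like $\operatorname{dist}^{1+\eta}$ in the solid and like $-\operatorname{dist}^{1-\eta}$ in the gas. They reduce the problem to a thin layer around the interface, and this layer is crossed by a compactness argument. Since the weights are constant along the whole interface, the nonlocal term can be absorbed.

Several ingredients have known origins. The regularized distance is Lieberman's [17]. Powers of the distance serve as Carleman weights for degenerate equations in [3]. The use of a second weight to bypass critical points goes back to [2, 6]. Stabilization followed by local control is a standard way to respect constraints, *cf.* [21]. The obstruction in Theorem 5.5 is a quadratic drift of the kind studied by Beauchard and Marbach [1].

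Section 2 fixes the assumptions. Sections 3 and 4 treat the state equation and its linearization. The main results are stated in Section 5, where the positive ones are deduced from Theorem 5.1. Section 6 prepares the proof of that theorem, which follows in Section 7. The counterexample is constructed in Section 8.

## 2. The mathematical setting

**Assumption 1.** $\Omega\subset\mathbb R^3$ is a bounded connected Lipschitz domain, and $\Omega_{\rm g}$ is a Lipschitz open set with $\overline\Omega_{\rm g}\subset\Omega$. We set
$$\Omega_{\rm s}=\Omega\setminus\overline\Omega_{\rm g},\qquad \Gamma_{\rm r}=\partial\Omega_{\rm g},\qquad \Gamma=\Gamma_0\cup\Gamma_{\rm r}.$$
Near each point of $\Gamma$ there are Cartesian coordinates in which $\Omega_{\rm s}=\{x_3>\gamma(x_1,x_2)\}$, where $\gamma$ is the sum of a $C^1$ function and a concave function.

This holds if $\Gamma_0$ is $C^1$ and each cavity is $C^1$ or convex, for instance a cylinder or a box. Neither $\Omega_{\rm s}$ nor $\Omega_{\rm g}$ has to be connected. Protruding edges of the solid are excluded.

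**Assumption 2.** The function $c$ and the symmetric matrix $\kappa$ are uniformly positive, and Lipschitz on each of $\Omega_{\rm s}$ and $\Omega_{\rm g}$. Moreover, $\sigma>0$, the emissivity is measurable with $0<\varepsilon_{\min}\le\varepsilon\le1$, and $0\le y_0\in L^\infty(\Gamma_0)$. The bounds $u_a,u_b\in L^\infty(\Omega_{\rm s})$ satisfy $0\le u_a\le u_b$. None of these data depends on time.

Assumptions 1 and 2 are in force throughout. The next one is mentioned whenever it is used.

**Assumption 3.** The open set $\omega\subset\Omega_{\rm s}$ meets every connected component of $\Omega_{\rm s}$.

**Notation.** We write $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$, $\omega_T=(0,T)\times\omega$, and
$$\Phi(y)=\sigma|y|^3y,\qquad a[y,v]=\int_\Omega\kappa\nabla y\cdot\nabla v .$$
Solutions are sought in
$$W(0,T)=\{y\in L^2(0,T;H^1(\Omega)):\partial_t(cy)\in L^2(0,T;H^1(\Omega)^*)\}\subset C([0,T];L^2(\Omega)).$$
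The letter $C$ denotes a generic positive constant. We write $A\lesssim B$ for $A\le CB$, and $A\simeq B$ if also $B\lesssim A$. We often use the trace inequality
$$\|v\|_{L^2(\Gamma)}^2\lesssim\|v\|_{L^2(\Omega)}\|v\|_{H^1(\Omega)}.\tag{2.1}$$

## 3. The semilinear state equation

The existence theory for (1.1) is due to Laitinen and Tiihonen [14] and Druet [7]. We give short proofs of the facts that we need, since our bounds must be uniform in time.

Let $\Xi(x,z)=1$ if the open segment between $x$ and $z$ lies in $\Omega_{\rm g}$, and $\Xi(x,z)=0$ otherwise. Define
$$(Kw)(x)=\int_{\Gamma_{\rm r}}\Xi(x,z)\frac{[n(x)\cdot(z-x)]\,[n(z)\cdot(x-z)]}{\pi|x-z|^4}\,w(z)\,{\rm d}s_z$$
and $G=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon$.

**Lemma 3.1** (*cf.* [14])**.** *We have $G=I-H$, where $H$ is symmetric, preserves positivity and satisfies $H1=1$. In particular, $H$ is a contraction on every $L^r(\Gamma_{\rm r})$, and*
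$$\int_{\{w>0\}}Gw\ge0\qquad\text{for all }w\in L^1(\Gamma_{\rm r}).\tag{3.1}$$

*Proof.* The kernel of $K$ is symmetric and non-negative. Suppose that $\Gamma_{\rm r}$ has a tangent plane at $x$. Radial projection maps the part of $\Gamma_{\rm r}$ visible from $x$ injectively onto a hemisphere, up to a null set. The area formula therefore gives $K1=1$.

Hence $J=\sum_{j\ge0}((1-\varepsilon)K)^j$ converges and $J\varepsilon=1$. From $I-K=J^{-1}-\varepsilon K$ we obtain $H=1-\varepsilon+\varepsilon KJ\varepsilon$, which has the stated properties. Finally, $\int_{\{w>0\}}Hw\le\int Hw_+=\int w_+$. □

Let $\mathcal G$ act as $G$ on $\Gamma_{\rm r}$ and as multiplication by $\varepsilon$ on $\Gamma_0$. Its norm on $L^2(\Gamma)$ is at most $2$. The weak form of (1.1) is
$$\langle\partial_t(cy),v\rangle+a[y,v]+\int_\Gamma\mathcal G\Phi(y)\,v=\int_{\Omega_{\rm s}}uv+\int_{\Gamma_0}\varepsilon\Phi(y_0)v\qquad\forall v\in H^1(\Omega).\tag{3.2}$$
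Let $\Phi_k$ be the $C^1$ function that equals $\Phi$ on $[-k,k]$ and is affine on both remaining half-lines. Replacing $\Phi(y)$ by $\Phi_k(y)$ in (3.2) gives the *truncated equation*. It has a unique solution in $W(0,T)$, by (2.1) and Banach's fixed point theorem.

**Lemma 3.2.** (i) *For every $R>0$ there is $k(R)$, independent of $T$, with the following property. If $|u|,|y_{\rm in}|\le R$, then* (3.2) *has a unique bounded solution, and $|y|\le k(R)$. It coincides with the solution of the truncated equation for all $k\ge k(R)$.*

(ii) *This solution is non-decreasing with respect to $u$, $y_{\rm in}$ and $y_0$.*

*Proof.* (i) Put $l_0=\max\{1,R,\|y_0\|_\infty\}$, and let $y$ solve the truncated equation with $k\ge l_0$. For $l\ge l_0$, test with
$$w_l=(y-l)_+=\int_l^\infty\mathbf 1_{\{y>l'\}}\,{\rm d}l'.$$
The term on $\Gamma_{\rm r}$ is non-negative, by (3.1) applied to $\Phi_k(y)-\Phi_k(l')$. On $\Gamma_0$ we have $(\Phi_k(y)-\Phi(y_0))w_l\ge4\sigma w_l^2$. With $\mathfrak m(l)=\sup_t|\{y(t)>l\}|$, Friedrichs' inequality yields
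$$\frac{\rm d}{{\rm d}t}\int_\Omega cw_l^2+C^{-1}\|w_l\|_{H^1}^2\le 2R\,\|w_l\|_{L^6}\,\mathfrak m(l)^{5/6}.$$
Since $w_l(0)=0$, it follows that
$$(l'-l)^2\,\mathfrak m(l')\le\sup_t\|w_l(t)\|_{L^2}^2\le CR^2\,\mathfrak m(l)^{5/3}\qquad(l'>l\ge l_0).$$
Stampacchia's iteration shows that $\mathfrak m$ vanishes at a level independent of $k$ and $T$. The lower bound is obtained in the same way. Every bounded solution solves the truncated equation for large $k$, which gives uniqueness.

(ii) Let the data of $y_1$ lie below those of $y_2$. Test the difference of the equations with $\min\{j(y_1-y_2)_+,1\}$ and let $j\to\infty$. By (3.1) with $w=\Phi(y_1)-\Phi(y_2)$, we obtain $\int_\Omega c\,(y_1-y_2)_+(t)\le0$. □

By a *stationary pair* $(\bar y,\bar u)$ we mean a bounded time-independent source together with a bounded time-independent solution of (3.2).

Suppose that $y-\bar y$ and $u-\bar u$ are both non-negative or both non-positive. Then $z=|y-\bar y|$ and $\zeta=|\Phi(y)-\Phi(\bar y)|$ satisfy
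$$\langle\partial_t(cz),v\rangle+a[z,v]+\int_\Gamma(\mathcal G\zeta)v=\int_{\Omega_{\rm s}}|u-\bar u|\,v,\qquad \zeta\ge\frac\sigma8z^4,\qquad\mathcal G\zeta\le\zeta\le\lambda z,\tag{3.3}$$
where $\lambda>0$ depends only on $\sigma$ and on the bounds for $y$ and $\bar y$.

**Lemma 3.3.** *Let $(\bar y,\bar u)$ be a stationary pair. If $u=\bar u$ and $y_{\rm in}\in L^\infty(\Omega)$, then $y(t)\to\bar y$ in $L^2(\Omega)$ as $t\to\infty$.*

*Proof.* By comparison, we may assume that $y_{\rm in}-\bar y$ has one sign, so that (3.3) holds. The choice $v=1$ shows that $\beta(t)=\int_{\Gamma_0}z(t)$ belongs to $L^4(0,\infty)$. Define $w\in H^1(\Omega)$ by
$$a[w,v]+\int_\Omega cwv+\lambda\int_\Gamma wv=\int_{\Gamma_0}v\qquad\forall v\in H^1(\Omega).$$
Then $w\ge0$ and $w\not\equiv0$.

By the strong maximum principle, $w$ is positive or identically zero on each component of $\Omega\setminus\Gamma_{\rm r}$. In the second case its trace vanishes on the boundary of that component. Then $-\operatorname{div}(\kappa\nabla w)+cw=0$ holds across the adjacent parts of $\Gamma_{\rm r}$, and $w$ vanishes in the neighboring components too. As $\Omega$ is connected, we conclude that $w>0$ a.e.

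By (3.3), the bounded function $m(t)=\int_\Omega cz(t)w$ satisfies $m'\ge m-\beta$. Hence
$$m(t)\le\int_t^\infty e^{t-t'}\beta(t')\,{\rm d}t'\to0 .$$
So $z(t)\to0$ in measure, and the claim follows because $z$ is bounded. □

## 4. The linearized and the adjoint equation

Let $B(t)$ be a weakly measurable family of linear operators on $L^2(\Gamma)$ with $\|B(t)\|\le L$. Consider
$$\langle\partial_t(cz),v\rangle+a[z,v]+\int_\Gamma(Bz)v=\int_\omega uv\quad\forall v\in H^1(\Omega),\qquad z(0)=z_{\rm in}.\tag{4.1}$$
Every solution $p\in W(0,T)$ of the adjoint equation satisfies, with $g=-B^*p$,
$$-\langle\partial_t(cp),v\rangle+a[p,v]=\int_\Gamma gv\qquad\forall v\in H^1(\Omega),\tag{4.2}$$
$$\|g(t)\|_{L^2(\Gamma)}\le L\|p(t)\|_{L^2(\Gamma)}\qquad\text{for a.e. }t.\tag{4.3}$$
We shall use nothing else about $g$. Testing with $p$ and applying (2.1) gives
$$-\frac{\rm d}{{\rm d}t}\int_\Omega cp^2+C^{-1}\|p\|_{H^1(\Omega)}^2\le C(1+L^2)\|p\|_{L^2(\Omega)}^2.\tag{4.4}$$

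**Lemma 4.1.** *Suppose that $\|p(0)\|_{L^2(\Omega)}\le C_{\rm obs}\|p\|_{L^1(\omega_T)}$ for all solutions of* (4.2)–(4.3)*. Then for each $z_{\rm in}\in L^2(\Omega)$ there is a control with*
$$\|u\|_{L^\infty(\omega_T)}\le C_{\rm obs}\|cz_{\rm in}\|_{L^2(\Omega)}$$
*for which the solution of* (4.1) *satisfies $z(T)=0$.*

*Proof.* Consider the restrictions to $\omega_T$ of the adjoint solutions. On this subspace of $L^1(\omega_T)$, the functional $p\mapsto-\int_\Omega cz_{\rm in}p(0)$ is well defined and has norm at most $C_{\rm obs}\|cz_{\rm in}\|_{L^2}$. By the Hahn–Banach theorem, it is represented by some $u\in L^\infty(\omega_T)$ with the same bound. Then
$$\int_\Omega cz(T)p(T)=\int_\Omega cz_{\rm in}p(0)+\iint_{\omega_T}up=0,$$
and $p(T)\in L^2(\Omega)$ is arbitrary. □

## 5. Exact controllability

The central estimate is the following one. Its proof is given in Section 7.

**Theorem 5.1.** *Let Assumptions* 1–3 *hold and let $q>1$. There is a constant $C$ such that, for all $T>0$ and $L\ge0$, every solution $p\in W(0,T)$ of* (4.2)–(4.3) *satisfies*
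$$\|p(0)\|_{L^2(\Omega)}\le\exp\big(C(1+T^{-1}+L)^q\big)\,\|p\|_{L^1(\omega_T)}.\tag{5.1}$$

We first draw the consequences for the nonlinear system.

**Theorem 5.2.** *Let Assumptions* 1–3 *hold and let $T,R>0$. There is a constant $C_*$ with the following property. Let $\bar y$ solve* (1.1) *with a source $\bar u$, possibly time-dependent, and an initial value $\bar y_{\rm in}$. Suppose that*
$$|\bar u|,\ |\bar y_{\rm in}|,\ |y_{\rm in}|\le R,\qquad\|y_{\rm in}-\bar y_{\rm in}\|_{L^2(\Omega)}\le1/C_*.$$
*Then there is a source $u$, equal to $\bar u$ outside $\omega_T$, such that the solution starting from $y_{\rm in}$ satisfies*
$$y(T)=\bar y(T),\qquad\|u-\bar u\|_{L^\infty(\omega_T)}\le C_*\|y_{\rm in}-\bar y_{\rm in}\|_{L^2(\Omega)}.$$

*Proof.* We use a fixed point argument as in [5, 10]. Put $k=k(R+1)$ and $z_{\rm in}=y_{\rm in}-\bar y_{\rm in}$. For $\zeta\in L^2(\Sigma)$ define
$$d_\zeta=\int_0^1\Phi_k'(\bar y+\theta\zeta)\,{\rm d}\theta,\qquad B_\zeta z=\mathcal G(d_\zeta z).$$
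Then $\|B_\zeta(t)\|\le8\sigma k^3$. By Theorem 5.1 and Lemma 4.1, equation (4.1) with $B=B_\zeta$ is steered to zero by a control bounded by $C_*\|z_{\rm in}\|_{L^2}$, where $C_*$ does not depend on $\zeta$.

Let $\mathcal F(\zeta)\subset L^2(\Sigma)$ be the set of traces of all solutions that are steered to zero by a control with this bound. It is non-empty and convex. These solutions are bounded in $W(0,T)$ uniformly in $\zeta$. By the Aubin–Lions lemma and (2.1), all sets $\mathcal F(\zeta)$ therefore lie in one compact convex set.

If $\zeta_j\to\zeta$, then $d_{\zeta_j}\to d_\zeta$ boundedly and in measure. Passing to weak limits of the states and weak-$*$ limits of the controls shows that $\mathcal F$ has a closed graph. Kakutani's theorem gives a fixed point.

For the corresponding state $z$, the function $y=\bar y+z$ solves the truncated equation with a source bounded by $R+1$. By Lemma 3.2, it solves (1.1). □

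**Theorem 5.3.** *Let Assumptions* 1–3 *hold. Let $(\bar y,\bar u)$ be a stationary pair such that $\bar u$ is admissible and*
$$u_a+\delta\le\bar u\le u_b-\delta\quad\text{a.e. in }\omega\tag{5.2}$$
*for some $\delta>0$. Then for every $y_{\rm in}\in L^\infty(\Omega)$ there are a time $T$ and an admissible source $u$, equal to $\bar u$ outside $\omega_T$, such that $y(T)=\bar y$.*

*Proof.* Apply the source $\bar u$ first. The state stays bounded by Lemma 3.2, and it tends to $\bar y$ in $L^2(\Omega)$ by Lemma 3.3. After a sufficiently long time, Theorem 5.2 applies on an interval of length one and gives $\|u-\bar u\|_\infty\le\delta$. □

If $y_{\rm in}\ge0$, the controlled temperature stays non-negative by Lemma 3.2(ii).

**Corollary 5.4.** *Let Assumptions* 1 *and* 2 *hold, and let $\Omega_{\rm s}$ be connected. Let $(\bar y,\bar u)$ be a stationary pair with admissible source. Suppose that $u_a,u_b,\bar u$ are continuous and $u_a<u_b$ in $\Omega_{\rm s}$. Then $\bar y$ can be reached in finite time from every bounded initial state by an admissible source if and only if $\bar u\not\equiv u_a$ and $\bar u\not\equiv u_b$.*

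*Proof.* If the continuous function $(\bar u-u_a)/(u_b-u_a)$ is neither identically $0$ nor identically $1$, it takes a value in $(0,1)$. Then (5.2) holds on a small ball, and Theorem 5.3 applies.

Conversely, take $y_{\rm in}=\bar y+1$ if $\bar u\equiv u_a$, and $y_{\rm in}=\bar y-1$ if $\bar u\equiv u_b$. By comparison, (3.3) holds for every admissible source. Let $w_1\ge0$ be a first eigenfunction of the form $a[w,v]+\lambda\int_\Gamma wv$ in $L^2(\Omega,c\,{\rm d}x)$, with eigenvalue $\lambda_1$. Then $m(t)=\int_\Omega cz(t)w_1$ satisfies $m'\ge-\lambda_1m$ and $m(0)>0$. Hence $z(T)\ne0$ for every $T$. □

In the stationary problem of [18], every solution of the optimality system has the form $\bar u=\min\{u_b,\max\{u_a,-p/\nu\}\}$, where $\nu>0$ and $\operatorname{div}(\kappa\nabla p)=0$ in $\Omega_{\rm s}$ ([18], Th. 4.5). The associated state is bounded ([18], Th. 3.5). Thus $\bar u$ is continuous whenever the bounds are, and Corollary 5.4 applies to it.

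Our last result shows that Assumption 3 cannot be omitted from Theorems 5.1–5.3. Let $B_r$ denote the ball of radius $r$ about the origin.

**Theorem 5.5.** *Let $\Omega=B_2$, $\Omega_{\rm g}=\{1/2<|x|<1\}$, $\omega=\{1<|x|<2\}$ and $\varepsilon=1$. There are*

* *piecewise constant scalar coefficients $c,\kappa$ and constants $y_0,u_*,\delta_*>0$,*
* *a stationary pair $(\bar y,\bar u)$ with $\bar y>0$ and $\bar u=u_*\mathbf 1_\omega$, and*
* *a Lipschitz function $p$ on $\Omega$,*

*with the following property. If $y_{\rm in}=\bar y+\delta p$ with $0<\delta<\delta_*$, then $y(T)\ne\bar y$ for every $T>0$ and every source with $0\le u\le2\bar u$.*

## 6. Auxiliary results

In this section and the next, Assumption 3 holds. We fix open sets $\omega_0\Subset\omega_1\Subset\omega$ such that $\omega_0$ meets every component of $\Omega_{\rm s}$.

### 6.1. A regularized distance

**Lemma 6.1.** *There are $r_0>0$ and a Lipschitz function $\rho$ on $\overline\Omega$ that is smooth in $\Omega\setminus\Gamma_{\rm r}$, positive in $\Omega_{\rm s}$, negative in $\Omega_{\rm g}$, and has the following properties.*

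(a) *$|\rho|\simeq\operatorname{dist}(\cdot,\Gamma)$, and $|\nabla^j\rho|\lesssim|\rho|^{1-j}$ for $j=1,2,3$.*

(b) *$|\nabla\rho|\gtrsim1$ on $\{\rho>-5r_0\}\setminus(\omega_0\cup\Gamma)$.*

(c) *For every $\delta>0$ there is $C_\delta$ such that $\nabla^2\rho\ge-(\delta|\rho|^{-1}+C_\delta)I$ in $\Omega\setminus\Gamma_{\rm r}$.*

(d) *For $v\in H^1(\Omega)$, $R\ge2$ and $0<Rb\le r_0$, with constants independent of $R$ and $b$,*
$$\int_{0<\rho<2b}v^2\lesssim\int_{Rb<\rho<2Rb}v^2+R^2b^2\int_{0<\rho<2Rb}|\nabla v|^2,\tag{6.1}$$
$$b\int_\Gamma v^2\lesssim\int_{0<\rho<2b}(v^2+b^2|\nabla v|^2).\tag{6.2}$$

*Proof.* Cover $\Gamma$ by finitely many charts as in Assumption 1, and put $\psi_i=x_3-\gamma_i(x_1,x_2)$ in the $i$-th chart. Choose smooth $\chi_i\ge0$, compactly supported in the charts, with sum $1$ near $\Gamma$. The Lipschitz function $\psi=\sum\chi_i\psi_i$ is comparable to the signed distance near $\Gamma$. It is the sum of a function in $C^1_c(\mathbb R^3)$ and a Lipschitz function whose distributional Hessian is bounded below.

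Let $x_0\in\Gamma$, and let $e$ be the vertical unit vector of a chart around $x_0$. Then $-n\cdot e\gtrsim1$ a.e. on $\Gamma$ near $x_0$. Almost everywhere, $\nabla\psi_i$ equals $-n$ at a nearby point of $\Gamma$, multiplied by a factor at least $1$. Moreover, $\nabla\psi=\sum\chi_i\nabla\psi_i+O(\operatorname{dist}(\cdot,\Gamma))$. Hence $e\cdot\nabla\psi\gtrsim1$ a.e. near $x_0$.

Following [17], set
$$\Psi(x,r)=\int\psi(x-r\xi)\varphi(\xi)\,{\rm d}\xi,$$
where the non-negative mollifier $\varphi$ has such a small support that $|\partial_r\Psi|\le1/2$. Define $\rho$ near $\Gamma$ by $\rho(x)=\Psi(x,\rho(x))$. Then $|\rho-\psi|\le|\rho|/2$.

For $r\ne0$, the function $\Psi$ is smooth and $|D^j\Psi|\lesssim|r|^{1-j}$, where $D=D_{x,r}$ and $j\ge1$. The $C^1$ part of $\psi$ contributes $o(|r|^{-1})$ to $D^2\Psi$ as $r\to0$, uniformly in $x$; to see this, subtract its tangent affine function. The contribution of the other part is bounded below. Implicit differentiation gives
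$$(1-\partial_r\Psi)\nabla\rho=\nabla_x\Psi,\qquad(1-\partial_r\Psi)\nabla^2\rho(\xi,\xi)=D^2\Psi(\tilde\xi,\tilde\xi),\qquad\tilde\xi=(\xi,\nabla\rho\cdot\xi).$$
This proves (a)–(c) near $\Gamma$. It also shows that $e\cdot\nabla\rho\simeq1$ near $x_0$, so that $(x_1,x_2,\rho)$ are bi-Lipschitz coordinates there. For small $r_0$, (d) thus follows from the corresponding inequalities in one variable.

Finally, extend $\rho$ smoothly away from $\Gamma$ with the required signs. As in [13], Lemma 1.1, perturb it on a compact subset of $\Omega_{\rm s}$ so that it has finitely many critical points in $\Omega_{\rm s}$. Then move these points into $\omega_0$ by a compactly supported diffeomorphism of $\Omega_{\rm s}$. This is possible because $\omega_0$ meets every component. □

### 6.2. An interior Carleman estimate

Write $P=\partial_t+c^{-1}\operatorname{div}(\kappa\nabla\,\cdot\,)$. The next lemma is the classical commutator computation, arranged so that the constant does not depend on the weight.

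**Lemma 6.2.** *There are $\delta_0,C>0$, depending only on $c$ and $\kappa$, with the following property. Let $U$ be an open subset of $(0,T)\times\Omega_{\rm s}$ or of $(0,T)\times\Omega_{\rm g}$. Let $\phi$ and $\alpha$ be smooth on $U$, put $\ell=|\nabla\phi|$, and assume that*
$$\nabla^2\phi\ge\alpha\big(\ell^{-2}\nabla\phi\otimes\nabla\phi-\delta_0I\big),\qquad\ell\le\delta_0\alpha,\tag{6.3}$$
$$\alpha\le\delta_0\ell^2,\qquad|\nabla\alpha|+|\nabla^2\phi|+|\nabla^3\phi|\le\delta_0\alpha\ell,\tag{6.4}$$
$$\ell\ge1,\qquad|\phi_t|\le\delta_0\ell^2,\qquad|\nabla\phi_t|\le\delta_0\alpha\ell,\qquad|\phi_{tt}|\le\delta_0\alpha\ell^2.\tag{6.5}$$
*Then every $v$ with compact support in $U$ and $v_t,\nabla^2v\in L^2$ satisfies*
$$\iint\alpha(|\nabla v|^2+\ell^2v^2)e^{2\phi}\le C\iint|Pv|^2e^{2\phi}.\tag{6.6}$$

*Proof.* By density we may take $v$ smooth. Let $A=\kappa/c$, with $A_-I\le A\le A_+I$. Put $w=e^\phi v$, $\theta=A_-^2/A_+$, and
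$$V=A\nabla\phi,\qquad F=V\cdot\nabla\phi-\phi_t,\qquad\beta=A:\nabla^2\phi+\theta\alpha,\qquad E=\alpha(|\nabla w|^2+\ell^2w^2).$$
Since $A$ is Lipschitz, $\beta-\operatorname{div}V=\theta\alpha+O(\ell)$ and $|\nabla\beta|\lesssim\delta_0\alpha\ell$. We have
$$e^\phi Pv=P_1w+P_2w+O(|\nabla w|+\alpha|w|),$$
where
$$P_1w=\operatorname{div}(A\nabla w)+Fw,\qquad P_2w=w_t-2V\cdot\nabla w-\beta w.$$
The square of the remainder is $O(\delta_0E)$. Integration by parts gives
$$
\begin{aligned}
\iint P_1w\,P_2w=\iint\Big[&2\nabla^2\phi(A\nabla w,A\nabla w)+(\beta-\operatorname{div}V)(A\nabla w\cdot\nabla w-Fw^2)\\
&+\big(V\cdot\nabla F-\tfrac12F_t\big)w^2+w\,A\nabla\beta\cdot\nabla w+O(\ell|\nabla w|^2)\Big].
\end{aligned}
$$
By (6.3), the first term is at least $-C\delta_0E$. The last two terms are $O(\delta_0E)$. By (6.3) and (6.5),
$$V\cdot\nabla F-\tfrac12F_t=2\nabla^2\phi(V,V)+O(\delta_0\alpha\ell^2)\ge(2A_-^2-C\delta_0)\alpha\ell^2,$$
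whereas $(\beta-\operatorname{div}V)F\le(A_-^2+C\delta_0)\alpha\ell^2$. Therefore
$$\iint P_1w\,P_2w\ge\iint\big(\theta A_-\alpha|\nabla w|^2+A_-^2\alpha\ell^2w^2-C\delta_0E\big).$$
For small $\delta_0$ this yields $\iint E\lesssim\iint|Pv|^2e^{2\phi}$, and (6.6) follows. □

### 6.3. Crossing the interface

For $x_0\in\Gamma$, let $Z_r=\{|t-t_0|<r^2,\ |x-x_0|<r\}$. We denote by $Z_r^\Omega$, $Z_r^{\rm s}$ and $Z_r^\Gamma$ the parts of $Z_r$ where $x$ belongs to $\Omega$, $\Omega_{\rm s}$ and $\Gamma$, respectively.

**Lemma 6.3.** *For each $\vartheta>0$ there are $r_\vartheta>0$ and $C_\vartheta\ge1$ with the following property. Let $p$ solve* (4.2) *with some $g\in L^2(\Sigma)$. If $x_0\in\Gamma$, $r\le r_\vartheta$ and $4r^2\le t_0\le T-4r^2$, then*
$$\iint_{Z_r^\Omega}(p^2+r^2|\nabla p|^2)\le\vartheta\iint_{Z_{2r}^\Omega}p^2+C_\vartheta\Big(\iint_{Z_{2r}^{\rm s}}p^2+r^3\iint_{Z_{2r}^\Gamma}g^2\Big).\tag{6.7}$$

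*Proof.* Translate and rescale parabolically, so that $(t_0,x_0)=0$ and $r=1$. This replaces $g$ by $rg$ and preserves the Lipschitz constants of the graphs describing $\Gamma$. Testing with $\chi^2p$, where $\chi$ is a cutoff function, and using the trace inequality gives
$$\iint_{Z_{r_1}^\Omega}|\nabla p|^2\le C_{r_1,r_2}\Big(\iint_{Z_{r_2}^\Omega}p^2+\iint_{Z_{r_2}^\Gamma}g^2\Big),\qquad1\le r_1<r_2\le2.\tag{6.8}$$
If $x_0\in\Gamma_0$ and the original radius is small, then $Z_2^\Omega=Z_2^{\rm s}$, and we are done.

Let $x_0\in\Gamma_{\rm r}$. By (6.8), it suffices to bound $\iint_{Z_{3/2}}p^2$ by the right-hand side of (6.7), for every $\vartheta$. Suppose that this fails for some $\vartheta$. Then there are radii $r_j\to0$, centers $x_j\in\Gamma_{\rm r}$ and rescaled solutions $p_j$ with
$$\iint_{Z_{3/2}}p_j^2=1,\qquad\iint_{Z_2}p_j^2\le\vartheta^{-1},\qquad\iint_{Z_2^{\rm s}}p_j^2+\iint_{Z_2^\Gamma}g_j^2\to0.$$
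After passing to a subsequence, the centers converge, and the rescaled interfaces converge uniformly to a Lipschitz graph through the origin. The rescaled coefficients converge boundedly and a.e. to constants on either side of that graph.

By (6.8), we may assume that $p_j\rightharpoonup p_\infty$ in $L^2_tH^1_x$ on every smaller cylinder. The limit solves the limiting equation with no interface source, and it vanishes on the solid side. Hence the solid coefficients may be replaced by those of the gas in its weak formulation. Thus $p_\infty$ solves a backward heat equation with constant coefficients in all of $Z_2$. It is analytic in $x$ and vanishes on the solid side for every $t$, so $p_\infty=0$.

Away from the limiting graph, the convergence is strong in $L^2_{\rm loc}$ by interior regularity. The bound in $L^2_tH^1_x\subset L^2_tL^6_x$ prevents concentration near the graph. Hence $\iint_{Z_{3/2}}p_j^2\to0$, a contradiction. □

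## 7. Proof of Theorem 5.1

By shortening the time interval, we may assume that $T\le1$ and $LT\le1$. It then suffices to prove (5.1) with the constant $\exp(CT^{-q})$. Fix $\eta\in(0,1/4]$ with $(1+\eta)/(1-3\eta)\le q$.

The parameters below are chosen in the order $\mu,M,m,R,\vartheta,N,s$. None of them depends on $T$, $L$ or $p$. Until the end of step (iv), implied constants may depend on $\eta,\mu,M,m$ once these have been fixed, but not on $N$ or $s$.

**(i) The weights.** For $\mu,M,N,s\ge1$ put
$$h(t)=\Big(\frac{t(T-t)}{sT}\Big)^{1/(1-3\eta)},\qquad b=\frac hN,\qquad\tau=Mb^{-1-\eta},\qquad\tau_{\rm g}=Mh^{-1+\eta}.$$
Direct differentiation shows that
$$h\le T/s,\qquad|h'|\lesssim s^{-1}h^{3\eta},\qquad|h''|\lesssim s^{-2}h^{6\eta-1}.\tag{7.1}$$
Define the increasing function
$$f(r)=\int_0^r|\xi|^{\eta\operatorname{sgn}\xi}e^{\mu\xi}\,{\rm d}\xi,\qquad\text{so that}\qquad f''(r)=\Big(\frac\eta{|r|}+\mu\Big)f'(r)\quad(r\ne0).$$
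Choose $f_{\rm c}(x)=a_1e^{\mu x_1}-a_0$ with $a_1>0$ such that $f(-3r_0)<f_{\rm c}<f(-2r_0)$ on $\overline\Omega$. We use one weight for the solid, one for the gas near the wall, and one for the core of the gas:
$$
\begin{aligned}
\phi_{\rm s}&=-m\tau+\tau f(\rho),&\alpha&=\tau f''(\rho)|\nabla\rho|^2&&\text{on }\{\rho>b/2,\ x\notin\overline\omega_0\},\\
\phi_{\rm g}&=-m\tau+\tau_{\rm g}f(\rho),&\alpha&=\tau_{\rm g}f''(\rho)|\nabla\rho|^2&&\text{on }\{-5r_0<\rho<-h/2\},\\
\phi_{\rm c}&=-m\tau+\tau_{\rm g}f_{\rm c},&\alpha&=\tau_{\rm g}\partial_1^2f_{\rm c}&&\text{on }\{\rho<0\}.
\end{aligned}
$$

We verify the hypotheses of Lemma 6.2. By Lemma 6.1(b) and (c), we can fix $\mu\ge1/\delta_0$ so large that, on the first two sets,
$$\nabla^2\rho\ge-\delta_0\Big(\frac\eta{|\rho|}+\mu\Big)|\nabla\rho|^2I,\qquad\delta_0\mu|\nabla\rho|\ge1.$$
Then (6.3) holds for all three weights.

For $\phi_{\rm s}$ we have $\ell\simeq\tau\rho^\eta$, and for $\phi_{\rm g}$ we have $\ell\simeq\tau_{\rm g}|\rho|^{-\eta}$. In both cases, with constants independent of $M$,
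$$\alpha\simeq\frac\ell{|\rho|},\qquad\ell|\rho|\gtrsim M,\qquad|\nabla\alpha|+|\nabla^2\phi|+|\nabla^3\phi|\lesssim\frac\ell{\rho^2}.$$
We fix $M$ so large that (6.4) follows. For $\phi_{\rm c}$ we have $\ell\simeq\alpha\simeq\tau_{\rm g}$, and (6.4) holds for large $s$. Next we put $m_0=1+\max f(\rho)$ and define $m$ by
$$\tfrac75(m-m_0)=m+2.\tag{7.2}$$

For all three weights, $\alpha\ge\ell\gtrsim h^{\eta-1}\ge s^{3/4}$. By (7.1),
$$|\phi_t|+|\tau'|\le C_Ns^{-1}h^{2\eta-2},\qquad|\nabla\phi_t|\lesssim s^{-1}h^{3\eta-1}\ell,\qquad|\phi_{tt}|\le C_Ns^{-2}h^{5\eta-3}.\tag{7.3}$$
Hence (6.5) holds once $s$ is large in terms of $N$.

Off $\Gamma$, we have $Pp=0$, and $p_t,\nabla^2p$ are locally square integrable. The functions $e^{2\phi}$ vanish to infinite order at $t=0$ and $t=T$. After a cutoff in time and a passage to the limit, (6.6) therefore applies to the spatial cutoffs of $p$ used below.

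For a set $D$ that may depend on $t$, we abbreviate
$$[\![F]\!]_D=\int_0^Th^{-4}e^{-2m\tau}\int_DF\,{\rm d}x\,{\rm d}t.$$
Our aim is to bound the finite quantity $X$ by the observation $\mathcal O$, where
$$X=[\![p^2+h^2|\nabla p|^2]\!]_{|\rho|<2h},\qquad\mathcal O=\iint_{\omega_T}e^{-2(m-m_0)\tau}p^2.$$

**(ii) Estimation in the solid.** We have $b^{-1}\le\tau$, $|\tau'|\lesssim\tau^2$ and $\phi_{\rm s}\le-(m-m_0+1)\tau$. Test (4.2) with $\chi^2e^{-(2m-2m_0+1)\tau}p$, where $\chi\in C_c^\infty(\omega)$ equals $1$ on $\omega_1$. This gives
$$\int_0^T\!\!\int_{\omega_1}b^{-5}e^{2\phi_{\rm s}}(p^2+|\nabla p|^2)\lesssim\mathcal O.\tag{7.4}$$

Let $\chi_0$ be smooth, with $\chi_0=0$ on $(-\infty,1]$ and $\chi_0=1$ on $[2,\infty)$. Let $\chi_1$ be smooth, zero near $\overline\omega_0$ and equal to $1$ outside $\omega_1$. Apply (6.6) to $v=\chi_0(\rho/b)\chi_1p$ with the weight $\phi_{\rm s}$.

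Outside $\omega_1$, the function $Pv$ is supported in the layer $b\le\rho\le2b$. There,
$$|Pv|\lesssim b^{-2}|p|+b^{-1}|\nabla p|,\qquad\tau f(\rho)\lesssim1.$$
For $\rho\ge2b$ and $x\notin\omega_1$, on the other hand,
$$\alpha\ell^2e^{2\tau f(\rho)}\gtrsim b^{-4}(\rho/b)^{3\eta-1}e^{\rho/b}\gtrsim b^{-4}\,\rho/b.$$
We divide the resulting inequality by $N^4$ and use (7.4) on $\omega_1$. This yields
$$[\![(\rho/b)p^2]\!]_{\rho>2b}\lesssim[\![p^2+b^2|\nabla p|^2]\!]_{0<\rho<2b}+\mathcal O.\tag{7.5}$$
By (6.1),
$$[\![p^2]\!]_{0<\rho<2b}\lesssim R^{-1}[\![(\rho/b)p^2]\!]_{\rho>2b}+R^2[\![b^2|\nabla p|^2]\!]_{0<\rho<2Rb}.$$
Fix $R$ so large that the first term on the right can be absorbed in (7.5). For $N\ge R$ we have $2Rb\le2h$, and we conclude that
$$[\![p^2]\!]_{\Omega_{\rm s}}\lesssim N^{-2}X+\mathcal O.\tag{7.6}$$

**(iii) Estimation in the gas.** With the functions $\alpha$ and $\ell$ belonging to the respective weights, put
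$$I_{\rm g}=\iint_{-3r_0<\rho<-2h}\alpha(|\nabla p|^2+\ell^2p^2)e^{2\phi_{\rm g}},\qquad I_{\rm c}=\iint_{\rho<-2r_0}\alpha(|\nabla p|^2+\ell^2p^2)e^{2\phi_{\rm c}}.$$
Both integrals are finite. Apply (6.6) with $\phi_{\rm g}$ to $\chi_0(-\rho/h)\chi_0(5+\rho/r_0)p$, and with $\phi_{\rm c}$ to $\chi_0(-\rho/r_0)p$. Since $\phi_{\rm g}\le-m\tau$, we obtain
$$I_{\rm g}\lesssim X+\iint_{-4r_0<\rho<-3r_0}(p^2+|\nabla p|^2)e^{2\phi_{\rm g}},\qquad I_{\rm c}\lesssim\iint_{-2r_0<\rho<-r_0}(p^2+|\nabla p|^2)e^{2\phi_{\rm c}}.$$
By the choice of $f_{\rm c}$, we have $\phi_{\rm g}\le\phi_{\rm c}$ in the first of these integrals and $\phi_{\rm c}\le\phi_{\rm g}$ in the second. Since $\alpha\gtrsim s^{3/4}$ and $\ell\ge1$, their sum is at most $Cs^{-3/4}(I_{\rm g}+I_{\rm c})$. For large $s$, therefore,
$$I_{\rm g}+I_{\rm c}\lesssim X.\tag{7.7}$$
Let $K_0>2$ be fixed. On $\{-K_0h<\rho<-2h\}$ we have $\alpha\ell^2\simeq h^{-4}$ and $\tau_{\rm g}|f(\rho)|\lesssim1$, with constants depending on $K_0$. So for large $s$,
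$$[\![p^2]\!]_{-K_0h<\rho<0}\le C_{K_0}X.\tag{7.8}$$

**(iv) Estimation of the layer.** Choose $C_1\ge1$ with $\operatorname{dist}(\cdot,\Gamma)\le C_1|\rho|$, and put $r(t)=8C_1h(t)$. By (7.1) and (7.3), if $s$ is large in terms of $N$, then $|t-t_0|\le4r(t_0)^2$ implies
$$t\in(0,T),\qquad\tfrac12\le\frac{h(t)}{h(t_0)}\le2,\qquad|\tau(t)-\tau(t_0)|\le1.$$
For $s$ large in terms of $\vartheta$, Lemma 6.3 applies with center $(t_0,x_0)$ and radius $r(t_0)$. Multiply (6.7) by $h(t_0)^{-8}e^{-2m\tau(t_0)}$ and integrate over $(t_0,x_0)\in\Sigma$.

A point $(t,x)$ with $|\rho(x)|<2h(t)$ lies in $Z_{r(t_0)}$ for a set of centers of measure $\gtrsim h(t)^4$. Any point $(t,x)$ lies in $Z_{2r(t_0)}$ for a set of centers of measure $\lesssim h(t)^4$. The latter set is empty unless $|\rho(x)|<K_0h(t)$, where $K_0$ depends only on $\rho$. Fubini's theorem thus gives
$$X\lesssim\vartheta[\![p^2]\!]_{-K_0h<\rho<0}+C_\vartheta\Big([\![p^2]\!]_{\Omega_{\rm s}}+\int_0^Th^{-1}e^{-2m\tau}\|g\|_{L^2(\Gamma)}^2\Big)$$
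for $\vartheta\le1$.

The weight in the last integral does not depend on $x$, so the nonlocal bound (4.3) can be inserted. By (6.2) and $Lh\le1/s$, this integral is at most $Cs^{-2}X$. Together with (7.6) and (7.8), we arrive at
$$X\le C\big(\vartheta+C_\vartheta N^{-2}+C_\vartheta s^{-2}\big)X+CC_\vartheta\mathcal O,$$
where $C$ is independent of $\vartheta$, $N$ and $s$. We now fix $\vartheta$ small, then $N$ large, and finally $s$ large. The result is $X\lesssim\mathcal O$.

We may take $s$ so large that also $\phi_{\rm g},\phi_{\rm c}\ge-(m+1)\tau$. Then the bound on $X$, (7.6) and (7.7) imply
$$\|e^{-(m+1)\tau}p\|_{L^2(Q)}\lesssim\|e^{-(m-m_0)\tau}p\|_{L^2(\omega_T)}.\tag{7.9}$$

**(v) Observation in $L^1$.** Let $Y$ be the norm of $e^{-(m+2)\tau}p$ in $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$. This space embeds into $L^{10/3}(Q)$ with a constant independent of $T$.

Multiply (4.4) by $e^{-2(m+2)\tau}$ and integrate. Since $1+L^2+|\tau'|\lesssim\tau^2$, we find $Y\lesssim\|e^{-(m+1)\tau}p\|_{L^2(Q)}$. By (7.9), Hölder's inequality and (7.2),
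$$Y\lesssim\|p\|_{L^1(\omega_T)}^{2/7}\,\|e^{-(m+2)\tau}p\|_{L^{10/3}(Q)}^{5/7}\lesssim\|p\|_{L^1(\omega_T)}^{2/7}\,Y^{5/7}.$$
Hence $Y\lesssim\|p\|_{L^1(\omega_T)}$. Finally, (4.4) gives
$$\|p(0)\|_{L^2}\lesssim e^{C(1+L^2)T}\|p(T/2)\|_{L^2}\le e^{C/T}e^{(m+2)\tau(T/2)}\,Y.$$
Since $\tau(T/2)\lesssim T^{-q}$, the theorem is proved. □

## 8. Proof of Theorem 5.5

We construct an eigenfunction of the linearized problem for which the conductive and the radiative flux cancel on the outer wall of the cavity. It vanishes in the crucible, so the heater cannot act on it to first order. We then show that the nonlinear terms cannot remove it either. Write $S_r=\partial B_r$.

**(i) An eigenfunction that vanishes in the crucible.** Fix $\nu\in(2\pi,4\pi)$ such that $\nu^2/2$ is not a Dirichlet eigenvalue of $-\Delta$ in $\Omega_{\rm g}$. Put $\beta=-2\nu/\sin(\nu/2)>0$. Let $\theta_0=4.493\ldots$ be the first positive root of $\tan\theta=\theta$. For $\theta$ slightly larger than $\theta_0$, define $\Lambda$ by
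$$2\Lambda(1-\theta\cot\theta)=\beta+2+\nu\cot(\nu/2).\tag{8.1}$$
The right-hand side equals $2+\nu(2-\cos(\nu/2))/|\sin(\nu/2)|$, which is positive. Hence $\Lambda\to+\infty$ as $\theta\downarrow\theta_0$.

We take $c=\kappa=1$ outside $B_{1/2}$, and
$$\kappa=\Lambda,\qquad c=4\theta^2\Lambda/\nu^2\qquad\text{in }B_{1/2}.$$
With $r=|x|$, let
$$p=\frac{\sin(2\theta r)}{2r\sin\theta}\ \text{ in }B_{1/2},\qquad p=\frac{\sin(\nu(1-r))}{2r\sin(\nu/2)}\ \text{ in }\Omega_{\rm g},\qquad p=0\ \text{ in }\omega.$$
This function is Lipschitz. It equals $1$ on $S_{1/2}$ and $0$ on $S_1$.

No two points of $S_{1/2}$ see each other, so $Kp=0$ there. On $S_1$, the function $Kp$ is constant by rotational invariance. Its value is $1/4$, because $\int_{\Gamma_{\rm r}}Kp=\int_{\Gamma_{\rm r}}p$. As $G=I-K$, we get
$$Gp=1\ \text{ on }S_{1/2},\qquad Gp=-\tfrac14\ \text{ on }S_1.\tag{8.2}$$
The radial derivatives of $p$ are
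$$p'(1^-)=\beta/4,\qquad p'(\tfrac12^+)=-\nu\cot(\nu/2)-2,\qquad p'(\tfrac12^-)=2\theta\cot\theta-2.$$
Integration by parts, (8.1) and (8.2) now give
$$a[p,v]+\beta\int_{\Gamma_{\rm r}}(Gp)v=\nu^2\int_\Omega cpv\qquad\forall v\in H^1(\Omega).\tag{8.3}$$

**(ii) The stationary state.** Define $\Theta>0$ by $4\sigma\Theta^3=\beta$, and put
$$\bar y=\Theta\ \text{ in }B_1,\qquad\bar y=\Theta-u_*\Big(\frac{r^2}6+\frac1{3r}-\frac12\Big)\ \text{ in }\omega.$$
For small $u_*>0$, this function is positive. It is a stationary solution for $\bar u=u_*\mathbf 1_\omega$ and the external temperature given by
$$\sigma y_0^4=\sigma(\Theta-u_*/3)^4-7u_*/12>0.$$
The function $2\bar y$ is a stationary solution for the source $2\bar u$ and a larger external temperature. Hence Lemma 3.2(ii) shows that
$$0\le y\le2\Theta\tag{8.4}$$
whenever $0\le u\le2\bar u$ and $0\le y_{\rm in}\le2\bar y$.

Now suppose that $y_{\rm in}=\bar y+\delta p$, with $\delta>0$ so small that (8.4) applies. Suppose also that $y(T)=\bar y$ for some $T$ and some source with $0\le u\le2\bar u$. Put $z=y-\bar y$ and
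$$J_r=\int_0^Te^{\nu^2t}\|z(t)\|_{L^2(S_r)}^2\,{\rm d}t,\qquad r\in\{\tfrac12,1\}.$$
From now on, constants are independent of $T$, $u$ and $\delta$. Only those written $C_\Lambda$ depend on $\theta$.

**(iii) The inner ball responds weakly.** We claim that, for $\theta$ close to $\theta_0$,
$$J_{1/2}\le C\Lambda^{-2}J_1+C_\Lambda\delta^2.\tag{8.5}$$
Let $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta=-\nu^2/2$, and write $\|v\|_{\zeta,D}^2=\int_D(|\nabla v|^2+|\zeta||v|^2)$. For $f\in L^2(S_{1/2})$, consider the problem of finding $v\in H_0^1(B_1)$ with
$$\int_{B_1}(\kappa\nabla v\cdot\nabla w+\zeta cvw)=\int_{S_{1/2}}fw\qquad\forall w\in H_0^1(B_1).\tag{8.6}$$

By the choice of $\nu$, the Dirichlet eigenvalues $\lambda_j$ of $\Omega_{\rm g}$ satisfy $|\lambda_j+\zeta|\gtrsim\lambda_j+|\zeta|$. The square roots of the first distinct Neumann eigenvalues of the unit ball are $0$, $2.08\ldots$ and $3.34\ldots$, while $\theta_0/\sqrt2=3.17\ldots$. So for $\theta$ near $\theta_0$, the Neumann eigenvalues $\lambda_j'$ of $B_{1/2}$ satisfy
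$$|\lambda_j'+4\theta^2\zeta/\nu^2|\gtrsim\lambda_j'+|\zeta|.$$
By eigenfunction expansion, the Dirichlet problem in $\Omega_{\rm g}$ and the Neumann problem in $B_{1/2}$ are thus uniformly invertible in the norms $\|\cdot\|_\zeta$.

Let $\mathcal E:H^1(B_{1/2})\to H_0^1(B_1)$ be an extension operator that is also bounded in $L^2$. For a solution of (8.6), the Dirichlet estimate applied to $v-\mathcal E(v|_{B_{1/2}})$ gives
$$\|v\|_{\zeta,\Omega_{\rm g}}\lesssim\|v\|_{\zeta,B_{1/2}}.$$
Testing (8.6) with extensions and using the Neumann estimate gives
$$\Lambda\|v\|_{\zeta,B_{1/2}}\lesssim\|f\|_{L^2}+\|v\|_{\zeta,\Omega_{\rm g}}.$$
For large $\Lambda$ it follows that $\|v\|_{\zeta,B_1}\lesssim\Lambda^{-1}\|f\|_{L^2}$. By the Fredholm alternative, (8.6) is uniquely solvable.

Let $\chi$ be a cutoff function that vanishes near $\overline B_{1/2}$ and equals $1$ for $r\ge3/4$. Testing (8.6) with $\chi^2\bar v$ and taking real parts gives $\|\chi\nabla v\|_{L^2}\lesssim\|v\|_{L^2}$. The same identity then gives $|\zeta|\,\|\chi v\|_{L^2}^2\lesssim\|v\|_{L^2}^2$. Hence
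$$\|\chi\Delta v\|_{L^2}=|\zeta|\,\|\chi v\|_{L^2}\lesssim\|v\|_{\zeta,B_1}.$$
The trace theorem and $H^2$ regularity near $S_1$ yield
$$\|v\|_{L^2(S_{1/2})}+\|\partial_rv\|_{L^2(S_1)}\lesssim\Lambda^{-1}\|f\|_{L^2}.\tag{8.7}$$
Moreover, the choice $w=p$ in (8.6) shows that
$$\Big|\int_{B_1}cpv\Big|\le C_\Lambda|\zeta|^{-1}\|f\|_{L^2}.\tag{8.8}$$

Put $q_{\rm r}=G(\Phi(y)-\Phi(\Theta))$. By (8.4), $\|q_{\rm r}(t)\|_{L^2(\Gamma_{\rm r})}\lesssim\|z(t)\|_{L^2(\Gamma_{\rm r})}$. Let $\hat z=\int_0^Te^{-\zeta t}z\,{\rm d}t$, and define $\hat q_{\rm r}$ in the same way. Test the equation for $z$ with $e^{-\zeta t}v$, extended by zero to $\omega$. Since $z(0)=\delta p$ and $z(T)=0$, Green's formula for $v$ gives
$$\int_{S_{1/2}}f\hat z=\delta\int_{B_1}cpv-\int_{S_{1/2}}\hat q_{\rm r}\,v-\int_{S_1}\hat z\,\partial_rv.$$
As $f$ is arbitrary, (8.7) and (8.8) imply
$$\|\hat z\|_{L^2(S_{1/2})}\le\frac C\Lambda\big(\|\hat q_{\rm r}\|_{L^2(S_{1/2})}+\|\hat z\|_{L^2(S_1)}\big)+\frac{C_\Lambda\delta}{|\zeta|}.$$
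Plancherel's theorem on the line $\operatorname{Re}\zeta=-\nu^2/2$ gives $J_{1/2}\le C\Lambda^{-2}(J_{1/2}+J_1)+C_\Lambda\delta^2$. For large $\Lambda$, this proves (8.5).

**(iv) The contradiction.** On $\Gamma_{\rm r}$ we have
$$\Phi(y)-\Phi(\Theta)=\beta z+\mathcal R,\qquad\mathcal R=\sigma z^2(y^2+2\Theta y+3\Theta^2).$$
By (8.4), $\mathcal R\simeq z^2$. Test the equation for $z$ with $p$. The source drops out because $p=0$ in $\omega$. The symmetry of $G$, (8.2) and (8.3) give
$$\frac{\rm d}{{\rm d}t}\int_\Omega czp+\nu^2\int_\Omega czp=\frac14\int_{S_1}\mathcal R-\int_{S_{1/2}}\mathcal R.$$
We multiply by $e^{\nu^2t}$, integrate over $(0,T)$ and use (8.5):
$$\delta\int_\Omega cp^2\le CJ_{1/2}-C^{-1}J_1\le(C\Lambda^{-2}-C^{-1})J_1+C_\Lambda\delta^2.$$
Fix $\theta$ so close to $\theta_0$ that the coefficient of $J_1$ is negative. Then $\delta\ge C_\Lambda^{-1}\int_\Omega cp^2$. This lower bound is independent of $T$ and $u$, which proves the theorem. □

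**Remark 8.1.** The obstruction is caused by radiation alone. Theorems 5.2 and 5.3 use only the properties of $G$ listed in Lemma 3.1, so they also hold for $G=0$. If $G=0$ in the example, then $\bar y$ is still stationary, and $S_1$ is no longer an interface. We may then regard $\{1/2<|x|<2\}$ as the solid and $B_{1/2}$ as the inclusion, and Assumption 3 holds. By Theorem 5.3, every bounded initial state can then be steered to $\bar y$ by a source with $0\le u\le2\bar u$.

**Remark 8.2.** Theorem 5.5 concerns specially chosen materials. We do not claim that an unheated body obstructs controllability for all data. Our method also leaves open the case of protruding edges of the solid, where the construction in Lemma 6.1 does not give property (c).
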